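\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\supp}{\operatorname{supp}}

\title{Comparing Information on Every Network:\\
Sharp Limits in Two-State Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sato and Shimizu show that, when all earlier actions are observed, one information structure is better than another for every agent in every decision problem if a mixture of full and no information lies between them in the Blackwell order. We study how far such comparisons extend to other observation networks, with two states and finitely many signals. First, their condition remains sufficient on a network if and only if each agent's direct and indirect sources lie on one path of observations. Second, for any structure with at least two interior private beliefs, we characterize the structures that it dominates on every network under favorable equilibrium selection. Unless these beliefs all lie strictly on one side of the prior, it dominates only its own equivalents and no information, however often it reveals the state. Third, a comparison that holds on every network and for all equilibria must involve full information or no information.
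\end{abstract}

\section{Introduction}

A single decision maker never loses from a signal that is more informative in the sense of Blackwell (1953). Agents who learn from one another can lose, because a better signal also changes what an action reveals.

Sato and Shimizu (2025) ask when such losses can be ruled out. In their model, agents move in sequence and see all earlier actions. They call one information structure \emph{more socially valuable} than another if every agent weakly prefers it in every decision problem, whichever equilibria are played. It is \emph{weakly more socially valuable} if this holds when its own equilibrium is selected favorably. Their main sufficient condition is that some mixture of full and no information lies between the two structures in the Blackwell order. In effect, the better structure must reveal the state often enough. They also show that Blackwell dominance suffices with binary signals, binary actions, and no ties.

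Whoever improves a source of information rarely knows who watches whom. A regulator who redesigns a product label knows neither the buyers' stakes nor which earlier purchases each buyer sees. The criterion above is robust to the first kind of ignorance. We examine whether it can be made robust to the second. We keep the two states, the finite signal sets, and the homogeneous agents of the original model, and let each agent observe a fixed subset of her predecessors.

Our first question is: \emph{On which networks does the mixture condition remain sufficient?} Call $j$ an ancestor of $i$ if $j$'s action reaches $i$ through a path of observations. Theorem~\ref{thm:serial} shows that the condition remains sufficient if and only if the ancestors of each agent lie on a single such path. On every other network, adding a rare informative signal to a suitable mixture harms someone.

One might hope to repair this by demanding a larger advantage. This leads to our main question: \emph{Which comparisons hold on every network?} Theorem~\ref{thm:main} answers it for the weak order whenever the better structure has at least two interior private beliefs. Apart from equivalent structures, the comparison holds if and only if two open intervals are disjoint. One is spanned by the interior beliefs of the better structure, and the other by all beliefs of the worse one. The probability of revealing the state does not appear in this condition. When a strict garbling violates it, the reversal can be made very large: on some finite network, an agent's loss under the garbling is below any prescribed power of her loss under the original structure. Two actions suffice, and equilibrium outcomes are unique.

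It follows that an informative structure dominates something nontrivial on every network in exactly two cases: its inconclusive signals carry no information, or they all strictly favor the same state (Corollary~\ref{cor:who}). Mixtures of full and no information enter Sato and Shimizu's analysis as a proof device. Among symmetric structures short of full information, they turn out to be the only ones with a nontrivial advantage that survives every network. Finally, Theorem~\ref{thm:strong} shows that even this advantage disappears if the comparison must hold for all equilibria.

\subsection{Related Literature}

The model descends from Banerjee (1992), Bikhchandani et al.\ (1992), and Smith and S{\o}rensen (2000), and its network version from Acemoglu et al.\ (2011). The orders are those of Sato and Shimizu (2025). Our positive results adapt their imitation argument and equilibrium constructions, and Theorem~\ref{thm:strong} uses their replication of actions. Our main contribution is the converse results.

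Better signals are known to hurt in particular cases. Pastine and Pastine (2006) find in simulations that higher accuracy can make a wrong cascade more likely. Dasaratha et al.\ (2023) give an example with a changing state in which degrading one agent's signal helps everyone. Closest to our negative results is Sugano (2026). With equally likely states, he shows that every bounded informative signal yields asymptotic learning on some deterministic network, and that every such network fails for some very accurate binary signal. Thus a bounded signal outperforms \emph{some} better signal on some network. Theorem~\ref{thm:main} takes both structures as given, allows conclusive signals, and gives a necessary and sufficient condition. Noguchi et al.\ (2026) study the dual problem of ranking networks across informational environments. With Gaussian signals and belief-revealing actions, Dasaratha and He (2019) show that the number of signals an agent effectively aggregates does not depend on their precision, so no reversal arises in their setting.

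Two ingredients of our construction have precedents. Sugano (2026) and Chen (2026) use groups of agents who supply new information when the actions they observe offset each other. We arrange for the offsetting to occur under one structure only, and then compound the resulting advantage. That trees with binary messages aggregate information subexponentially is known from Kanoria and Montanari (2011); see also Tay et al.\ (2009). Our estimates are those of Chernoff (1952) and Bahadur and Rao (1960). Moscarini and Smith (2002) use such estimates to value large samples.

\section{Model}

Agents $i=1,2,\dots$, finitely or infinitely many, move in order. The state $\omega\in\{L,H\}$ equals $H$ with prior probability $\mu_0\in(0,1)$. All agents face the same decision problem $\mathcal D=(A,u)$, where $A$ is finite and $u(a,\omega)$ is the payoff from one's own action.

A \emph{network} $G$ assigns to each agent $i$ a set $G_i\subseteq\{1,\dots,i-1\}$, and is commonly known. It is \emph{complete} if $G_i=\{1,\dots,i-1\}$ for all $i$. Agent $i$ sees the action of each member of $G_i$ and a private signal. Given the state, signals are drawn independently from an information structure $\pi:\{L,H\}\to\Delta(S)$, where $S$ is finite and each signal is possible in some state. An \emph{equilibrium} is a profile $\sigma$ of possibly mixed strategies in which each agent maximizes her expected payoff $V_i(\pi,\sigma)$. One can always be constructed agent by agent.

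Agent $j$ is an \emph{ancestor} of $i$ if $j=i$ or $j$ is an ancestor of a member of $G_i$. Let $n_i$ be the number of ancestors of $i$.

The \emph{log-likelihood ratio} (LLR) of an observation is the logarithm of its probability in $H$ divided by its probability in $L$. We write $\xi(s)\in[-\infty,\infty]$ for the LLR of signal $s$. The signal is \emph{conclusive} if $\xi(s)$ is infinite. Otherwise it is \emph{inconclusive} and induces an \emph{interior} private belief. Let $\mu$ be the distribution of private beliefs. The structure is \emph{no information} if $\supp\mu=\{\mu_0\}$, and \emph{informative} otherwise. It is \emph{full information} if $\supp\mu=\{0,1\}$, and a \emph{mixture} of full and no information if $\supp\mu=\{0,\mu_0,1\}$. It is \emph{symmetric} if $\xi$ in state $H$ has the same distribution as $-\xi$ in state $L$.

We use two open intervals:
\[
I(\pi)=\Big(\min_{s\text{ inconclusive}}\xi(s),\ \max_{s\text{ inconclusive}}\xi(s)\Big),
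\qquad
J(\pi)=\Big(\min_{s}\xi(s),\ \max_{s}\xi(s)\Big).
\]
The first is nonempty exactly when $\pi$ has at least two interior private beliefs. The second is empty for no information and contains $0$ otherwise. Primes mark objects associated with a second structure $\pi'$, and $\succsim_B$ is the Blackwell order.

\begin{definition}
We write $\pi\succsim_S^G\pi'$ if, on $G$, we have $V_i(\pi,\sigma)\ge V_i(\pi',\sigma')$ for every decision problem, every agent $i$, and all equilibria $\sigma$ under $\pi$ and $\sigma'$ under $\pi'$. We write $\pi\succsim_W^G\pi'$ if, for every decision problem and every equilibrium $\sigma'$, some equilibrium $\sigma$ satisfies these inequalities for all $i$. We write $\succsim_S^*$ and $\succsim_W^*$ when the respective relation holds on every network.
\end{definition}

On the complete network these are the two orders of Sato and Shimizu (2025). The pair $(\pi,\pi')$ satisfies the \emph{mixture condition} if $\pi\succsim_B\pi''\succsim_B\pi'$ for some mixture $\pi''$. Their Theorem~2 states that this implies $\pi\succsim_S^G\pi'$ when $G$ is complete.

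Our counterexamples are built from the \emph{test problems} $\mathcal D_\rho$, $\rho\in\mathbb R$, with $A=\{a_0,a_1\}$ and
\[
u(a_0,\cdot)=0,\qquad u(a_1,H)=\frac1{\mu_0},\qquad u(a_1,L)=-\frac{e^\rho}{1-\mu_0}.
\]
An agent strictly prefers $a_1$ if and only if the LLR of her information exceeds $\rho$. Her \emph{errors} are $\alpha=\mathbb P(a_0\mid H)$ and $\beta=\mathbb P(a_1\mid L)$. Her expected payoff is $1-\Lambda$, where
\[
\Lambda=\alpha+e^\rho\beta
\]
is her \emph{loss} relative to full information.

Call $\rho$ \emph{generic} if $e^\rho$ lies outside the field generated by the signal probabilities of $\pi$ and $\pi'$. This excludes countably many values. For generic $\rho$, induction on agents shows that every finite likelihood ratio on the equilibrium path lies in that field. Hence nobody is indifferent, and the equilibrium outcome is unique on every network under both structures.

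\section{Results}

\subsection{Comparisons on a Given Network}

The mixture condition can fail to be sufficient with only three agents.

\begin{example}\label{ex:star}
Agents 1 and 2 observe nobody, and agent 3 observes both. Consider $\mathcal D_\rho$ with $e^\rho=5/4$ and the following structures:
\[
\begin{array}{c|cccc}
\pi & s_0&s_l&s_h&s_1\\\hline
H&0&1/5&3/10&1/2\\
L&1/2&3/10&1/5&0
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\pi' & s_0&s_\emptyset&s_1\\\hline
H&0&1/2&1/2\\
L&1/2&1/2&0
\end{array}
\]
Since $\pi'$ is a mixture obtained by merging $s_l$ and $s_h$, the mixture condition holds.

Under $\pi'$, an agent takes $a_1$ only when she knows that the state is $H$. Agent 3 errs only if the state is $H$ and all three signals are $s_\emptyset$. Her loss is $1/8=0.125$.

Under $\pi$, agents 1 and 2 follow their signals and err with probability $1/5$ in each state. With an inconclusive signal, agent 3 follows them if they agree and follows her signal otherwise. In each state she errs with probability $\frac1{25}\cdot\frac12+\frac8{25}\cdot\frac15=0.084$. Her loss is $\frac94\cdot0.084=0.189$. \qed
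\end{example}

Under $\pi'$, one observation of $a_1$ settles the matter. Under $\pi$, an agent who sees a disagreement cannot tell which side knows the state. The next theorem shows that such a loss can arise whenever two separate lines of observation meet.

Call $G$ \emph{serial} if, for every agent and any two of her ancestors, one of the two is an ancestor of the other. Every network in which each agent observes her immediate predecessor is serial.

\begin{theorem}[Scope of the mixture condition]\label{thm:serial}
For any network $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is serial.
\item[(ii)] Every pair satisfying the mixture condition has $\pi\succsim_S^G\pi'$.
\item[(iii)] Every pair satisfying the mixture condition has $\pi\succsim_W^G\pi'$.
\end{enumerate}
\end{theorem}

On a serial network, imitation along one path collects the conclusive signals of all ancestors, so the original argument applies. For the converse, take two ancestors $j$ and $k$ of some agent such that neither is an ancestor of the other. We add a rare signal that is strong enough to change $j$'s action. Those who learn from $j$ take this action for conclusive evidence. Agent $k$ may know that it is wrong, but she has no occasion to contradict it, and her action looks like that of an uninformed agent. When conclusive signals are frequent, this harm exceeds the direct benefit of the new signal.

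\subsection{Comparisons on Every Network}

We now ask whether some stronger condition works on all networks.

\begin{theorem}[Characterization]\label{thm:main}
Suppose that $\pi$ has at least two interior private beliefs. Then $\pi\succsim_W^*\pi'$ if and only if
\[
\mu=\mu'\qquad\text{or}\qquad I(\pi)\cap J(\pi')=\emptyset .
\]
Moreover, if neither holds and $\pi\succsim_B\pi'$, there is a generic $\rho$ with the following property. For every $M\ge1$, there is a finite network whose last agent has losses $\Lambda$ under $\pi$ and $\Lambda'$ under $\pi'$ in $\mathcal D_\rho$ satisfying
\[
0<\Lambda<\tfrac12\qquad\text{and}\qquad\Lambda'\le\Lambda^M .
\]
\end{theorem}

For informative $\pi'$, disjointness means that all inconclusive signals of $\pi$ favor the same state, each at least as strongly as any signal of $\pi'$ does. The next result treats structures with fewer interior beliefs. It carries Lemma~7 and Proposition~7 of Sato and Shimizu (2025) over to networks, for the weak order.

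\begin{proposition}\label{prop:one}
Suppose that $\pi\succsim_B\pi'$. Then $\pi\succsim_W^*\pi'$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\supp\mu\subseteq\{0,\mu_0,1\}$.
\item[(b)] $\pi$ has a single interior private belief $x>\mu_0$ and $\pi'$ has no interior private belief above $x$, or symmetrically with $x<\mu_0$.
\end{enumerate}
\end{proposition}

Call a comparison $\pi\succsim_W^*\pi'$ \emph{trivial} if $\mu=\mu'$ or $\pi'$ is no information. We can now identify all structures that enjoy a nontrivial one.

\begin{corollary}\label{cor:who}
An informative $\pi$ satisfies some nontrivial comparison $\pi\succsim_W^*\pi'$ if and only if $\supp\mu\subseteq\{0,\mu_0,1\}$ or its interior private beliefs all lie strictly on one side of $\mu_0$. If $\pi$ is symmetric, then $\pi\succsim_W^*\pi'$ if and only if the comparison is trivial, or $\supp\mu\subseteq\{0,\mu_0,1\}$ and $\pi\succsim_B\pi'$.
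\end{corollary}

\begin{example}
Let $\pi'$ be a symmetric binary signal with accuracy $0.51$. Let $\pi$ reveal the state with probability $0.99$, and otherwise give a symmetric binary signal with accuracy $0.6$. By Theorem~\ref{thm:main}, on some finite network an agent's losses satisfy $\Lambda'\le\Lambda^{100}<\Lambda$. If we make $\pi$ \emph{less} informative by discarding its binary signal, Proposition~\ref{prop:one} shows that it dominates $\pi'$ in the weak order on every network. \qed
\end{example}

We outline the main construction behind Theorem~\ref{thm:main}. A group of agents who observe no outsiders acts as a signal, with Chernoff information $C$ under $\pi$ and $C'$ under $\pi'$. An agent who observes $n$ independent copies of the group is an expert. Under $\pi$, her action has LLR
\[
\pm\big(nC+\tfrac12\log n\big)+O(1).
\]
Form a panel of one senior and two junior experts, with sizes chosen so that the senior offsets the two juniors under $\pi'$. The logarithmic term does not scale with $C$. Hence, if $C\ne C'$, they do not offset each other under $\pi$. Observers who see the juniors oppose the senior then consult other sources under $\pi'$, but herd under $\pi$.

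An agent who watches the panel and these observers improves on the senior's error exponent by a factor of $3/2$ under $\pi'$. Under $\pi$ she gains almost nothing, because the observers are too few for their conclusive signals to matter. The whole arrangement is again a group, so the step can be repeated until $C/C'$ is as small as we wish.

A separate argument is needed to find a first group with $C\neq C'$, since Blackwell dominance does not pass from signals to actions. If $\pi'$ makes one action conclusive, a simpler construction with trees replaces the panel.

\section{Equilibrium Multiplicity}

The positive results for $\succsim_W^*$ select an equilibrium under $\pi$. This cannot be avoided.

\begin{theorem}\label{thm:strong}
$\pi\succsim_S^*\pi'$ if and only if $\pi$ is full information or $\pi'$ is no information.
\end{theorem}

The reason is that an indifferent agent may randomize, which blurs her action as the inconclusive signals do in Example~\ref{ex:star}. On suitable trees, the loss under $\pi$ is then subexponential in the number of agents. With replicated actions, agents under $\pi'$ can pass on their signals and make the loss exponentially small.

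\section{Conclusion}

With two states and finitely many signals, the mixture condition extends exactly to serial networks. No higher probability of conclusive signals, short of one, restores it on all networks. What matters there is the direction of the inconclusive signals.

Our results decide $\succsim_S^*$ for all pairs. They decide $\succsim_W^*$ except when $\supp\mu=\{0,x,1\}$ for an interior $x\ne\mu_0$ and $\pi'$ is a garbling with an interior belief beyond $x$. We leave that case open. The networks in Theorem~\ref{thm:main} are large and depend on the pair being compared, and we do not know how many agents a reversal requires.

\appendix
\section{Omitted Proofs}

\subsection{Preliminaries}

Let $\varepsilon$ and $\delta$ be the probabilities of an inconclusive signal in states $H$ and $L$. Let $\overline V_n(\pi)$ be the best expected payoff from $n$ conditionally independent signals. We use the standard facts that $\pi\succsim_B\pi'$ implies
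\[
\varepsilon\le\varepsilon',\qquad\delta\le\delta',\qquad J(\pi')\subseteq J(\pi),\qquad\overline V_n(\pi)\ge\overline V_n(\pi').
\]

Let $A^*(z)$ be the set of optimal actions at LLR $z\in[-\infty,\infty]$. Payoffs are affine in the belief, so each action is optimal on an interval. If some action is optimal in both states, every agent obtains the full-information payoff under any structure. We disregard such problems. Every statement has a mirror image with the states interchanged.

\begin{lemma}\label{lem:bound}
Under any strategy profile, $V_i\le\overline V_{n_i}(\pi)$. A profile attaining this bound for all $i$ is an equilibrium.
\end{lemma}

\begin{proof}
Agent $i$'s action is a garbling of her ancestors' signals. This remains true after any deviation.
\end{proof}

\begin{lemma}\label{lem:relay}
Let $z^*$ be finite. Suppose that $A^*(z)=\{a_0\}$ for all $z\in[-\infty,z^*]$ and that every inconclusive signal has LLR at most $z^*$. In every equilibrium on every network, agent $i$ takes an action in $A^*(\infty)$ if some ancestor has a conclusive signal about $H$, and takes $a_0$ otherwise. Her payoff falls short of full information by
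\[
\varepsilon^{n_i}\mu_0\big[\max_au(a,H)-u(a_0,H)\big].
\]
\end{lemma}

\begin{proof}
Suppose that all earlier agents behave as claimed. If an ancestor of $i$ has a conclusive signal about $H$, then $i$ either has it herself or sees an action other than $a_0$. Either way she knows the state. Otherwise she sees only $a_0$. This observation has probability one in $L$, so its LLR is at most $0$. Her total LLR is then at most $z^*$, and she takes $a_0$.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
For any finite $z^*$, one of the following holds.
\begin{enumerate}
\item[(A)] Some $a_0\in A^*(-\infty)$ satisfies $A^*(z)\ne\{a_0\}$ for all $z\in[z^*,\infty]$.
\item[(B)] Some $a_0$ satisfies $A^*(z)=\{a_0\}$ for all $z\in[-\infty,z^*]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (A) fails, each $a\in A^*(-\infty)$ is uniquely optimal at some $z\ge z^*$. Since payoffs are affine in the belief, it is uniquely optimal on $(-\infty,z]$. There can be only one such action, which gives (B).
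\end{proof}

\subsection{Proof of Theorem \ref{thm:serial}}

\emph{(i) implies (ii).} Let $\pi\succsim_B\pi''\succsim_B\pi'$, where the mixture $\pi''$ is uninformative with probability $p$. Let $U^F$ and $U^N$ be the payoffs under full and no information. List the ancestors of $i$ as $i_1<\dots<i_n=i$. By seriality a path of observations leads from $i_k$ to $i_{k+1}$. No ancestor of $i$ lies between them, so $i_{k+1}$ observes $i_k$.

Fix an equilibrium under $\pi$. Agent $i_{k+1}$ could garble her signal into $\pi''$, act optimally if the result is conclusive, and copy $i_k$ otherwise. Hence $U^F-V_{i_{k+1}}\le p(U^F-V_{i_k})$. Likewise $U^F-V_{i_1}\le p(U^F-U^N)$. Therefore
\[
V_i\ge U^F-p^n(U^F-U^N)=\overline V_n(\pi'')\ge\overline V_n(\pi'),
\]
and Lemma~\ref{lem:bound} gives (ii). Since equilibria exist, (ii) implies (iii).

\medskip
\emph{(iii) implies (i).} Suppose that $i$ has ancestors $j$ and $k$, neither of whom is an ancestor of the other. Put $n=n_i$ and $c=n_j-1$. Let $D$ be the set of ancestors of $i$, other than $j$, who have $j$ as an ancestor, and let $d=|D|$. Then $i\in D$. The set $D$, the ancestors of $j$, and $\{k\}$ are disjoint, so $c+d\le n-2$.

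Consider $\mathcal D_\rho$ with $e^\rho=2$. Let $\pi'$ be the mixture whose uninformative signal $s_\emptyset$ has probability $p=1/(4n)$. Put $y=4p^{-c}$. For small $\eta>0$, obtain $\pi$ by splitting off from $s_\emptyset$ a signal $s^*$ with probability $\eta y$ in $H$ and $\eta$ in $L$. The mixture condition holds with $\pi''=\pi'$. By Lemma~\ref{lem:relay}, agent $i$'s loss under $\pi'$ is $p^n$.

We claim that, for small $\eta$ and in every equilibrium under $\pi$, each ancestor of $i$ acts as under $\pi'$ at every information set reached under $\pi'$. Suppose this holds for the earlier ancestors. They then act as under $\pi'$ whenever no ancestor of $i$ receives $s^*$. So, in each state, the probability of each such information set of the next ancestor changes by at most $ny\eta$. Under $\pi'$ its likelihood ratio is infinite or at most $1$. For small $\eta$ it stays on the same side of $2$, which proves the claim.

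It follows that $\alpha_i\ge(p-\eta y)^n$, because $i$ takes $a_0$ when all her ancestors receive $s_\emptyset$. It also follows that $j$ sees only $a_0$ with probability $p^c+O(\eta)$ in $H$ and $1+O(\eta)$ in $L$, uniformly over equilibria. If she then receives $s^*$, her likelihood ratio is $4+O(\eta)$, and she takes $a_1$.

In state $L$, consider the event that $j$ receives $s^*$, all members of $D$ receive $s_\emptyset$, and no other ancestor of $i$ receives $s^*$. The ancestors of $i$ outside $D\cup\{j\}$ take $a_0$, and $j$ takes $a_1$. Inductively, each member of $D$ is at the information set she would reach under $\pi'$ if $j$ alone had a conclusive signal about $H$. So she takes $a_1$. Thus $\beta_i\ge\eta(p-\eta)^d(1-\eta)^{n-1-d}$, and
\[
\Lambda_i\ge p^n+\eta\big(2p^d-4np^{\,n-1-c}\big)+O(\eta^2).
\]
Since $n-1-c\ge d+1$, we have $4np^{\,n-1-c}\le p^d$. For small $\eta$, therefore, $\Lambda_i>p^n$ in every equilibrium under $\pi$, and (iii) fails. \qed

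\subsection{Sufficient Conditions on Every Network}

\begin{lemma}\label{lem:onesided}
Let $0<z^*<\infty$. Suppose that every LLR of $\pi'$ is at most $z^*$, and that every LLR of $\pi$ is either $-\infty$ or at least $z^*$. Then $\pi\succsim_W^*\pi'$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dichotomy}. In case (B), Lemma~\ref{lem:relay} shows that everyone takes $a_0$ under $\pi'$. Any equilibrium under $\pi$ does at least as well.

In case (A), define strategies under $\pi$ recursively. An agent takes $a_0$ if she sees $a_0$ or has a conclusive signal about $L$. Otherwise she takes an optimal action other than $a_0$. Inductively, an agent takes $a_0$ exactly when one of her ancestors has a conclusive signal about $L$, so this choice is optimal. Every other information set of agent $i$ on the path is a union of profiles of her ancestors' signals, each with LLR at least $n_iz^*\ge z^*$. By (A), the required action exists. We have therefore defined an equilibrium.

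In it, agent $i$ learns whether some ancestor has a conclusive signal about $L$. This binary experiment has one LLR equal to $-\infty$ and the other at least $n_iz^*$. All beliefs generated by $n_i$ signals from $\pi'$ lie between its two beliefs. The value of a decision problem is convex in the belief, so $V_i\ge\overline V_{n_i}(\pi')$. Lemma~\ref{lem:bound} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
(a) Fix $a_L\in A^*(-\infty)$, $a_N\in A^*(0)$, and $a_H\in A^*(\infty)$. Let an agent take $a_\omega$ after a conclusive signal about $\omega$. Otherwise she copies an observed action different from $a_N$ if there is one, and takes $a_N$ if there is none. In state $\omega$, she then takes $a_\omega$ if some ancestor has a conclusive signal, and $a_N$ otherwise. Her payoff is $\overline V_{n_i}(\pi)\ge\overline V_{n_i}(\pi')$, and Lemma~\ref{lem:bound} applies.

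(b) Let $z^*>0$ be the LLR corresponding to $x$, and apply Lemma~\ref{lem:dichotomy}. In case (B), Lemma~\ref{lem:relay} applies to both structures, and $\varepsilon\le\varepsilon'$ gives the result.

In case (A), fix $a_1\in A^*(\infty)$ and $c_n\in A^*(nz^*)\setminus\{a_0\}$ for each $n\ge1$. Agent $i$ takes $a_0$ if she sees $a_0$ or has a conclusive signal about $L$. Failing that, she takes $a_1$ if she sees $a_1$ or has a conclusive signal about $H$. Failing that, she takes $c_{n_i}$. If an ancestor has a conclusive signal, her action is optimal in the true state. If none has, she takes $c_{n_i}$, or she takes $a_1$ because $c_{n_j}=a_1$ for an ancestor $j$. In the latter case $a_1$ is optimal on $[n_jz^*,\infty]$, which contains $n_iz^*$. So her payoff is $\overline V_{n_i}(\pi)$, and we conclude as in (a).
\end{proof}

\subsection{Constructing Networks}

Fix a test problem $\mathcal D_\rho$ and let indifferent agents toss a fair coin. For generic $\rho$ the coin is never used. Each structure in this subsection has an inconclusive signal.

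A \emph{module} $X$ is a finite network with a nonempty set of \emph{output} agents, and $|X|$ is its number of agents. Its members observe no outsiders when it is placed in a larger network, so their behavior is unchanged. Disjoint modules are independent given the state.

Let $P(o)$ and $Q(o)$ be the probabilities in $H$ and $L$ of a profile $o$ of output actions. Define
\[
\psi_X(t)=-\log\sum_{o:\,P(o)Q(o)>0}P(o)^tQ(o)^{1-t},
\qquad C(X)=\max_{t\in[0,1]}\psi_X(t).
\]
The sum is nonempty because all signals may be inconclusive. On $[0,1]$ the function $\psi_X$ is smooth, nonnegative, and concave. It is strictly concave if the output has two distinct finite LLRs, and it is additive over disjoint unions of modules. Call $X$ \emph{regular} if $\psi_X$ is strictly concave with its maximum in $(0,1)$. In that case $C(X)>0$.

For a single output agent with errors $\alpha,\beta>0$ and $\alpha+\beta<1$, we have
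\[
e^{-\psi_X(t)}=\alpha^t(1-\beta)^{1-t}+(1-\alpha)^t\beta^{1-t}.
\]
Such a module is regular, since $\psi_X(0)=\psi_X(1)=0$. If also $\alpha,\beta\le1/2$, then
\begin{equation}\label{eq:tent}
\Big|\psi_X(t)-\min\Big\{t\log\frac1\alpha,\ (1-t)\log\frac1\beta\Big\}\Big|\le\log2 .
\end{equation}

Let $O$ be the module consisting of one agent. If $\rho\in I(\pi)$, both her errors are positive, and the LLRs of her two actions lie on opposite sides of $\rho$. The latter gives $\alpha+\beta<1$, so $O$ is regular.

Let $X^{[n]}$ consist of $n$ disjoint copies of $X$ and a new agent who observes their outputs. She is its only output agent.

\begin{lemma}\label{lem:star}
Let $X$ be regular, and put $\ell_n=nC(X)+\frac12\log n$. The errors of the output agent of $X^{[n]}$ satisfy
\[
\alpha_n=e^{-\ell_n+O(1)},\qquad\beta_n=e^{-\ell_n+O(1)}\qquad\text{as }n\to\infty .
\]
Consequently her actions have LLRs $\pm\ell_n+O(1)$, the module $X^{[n]}$ is regular for large $n$, and $\psi_{X^{[n]}}(t)=\ell_n\min\{t,1-t\}+O(1)$ uniformly in $t$.
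\end{lemma}

\begin{proof}
This is the standard estimate of Bahadur and Rao (1960). Write $C=C(X)$, and let $t\in(0,1)$ maximize $\psi_X$. Define the probability $T(o)=e^{C}P(o)^tQ(o)^{1-t}$. Under $T$ the LLR of $o$ is finite, with mean zero by the first-order condition and variance $v^2>0$ by strict concavity. Let $\Sigma$ be the sum of the LLRs of the $n$ copies. For $E\subseteq\mathbb R$,
\[
\mathbb P(\Sigma\in E\mid H)=e^{-nC}\,\mathbb E_{T^n}\big[e^{(1-t)\Sigma}\,\mathbf 1\{\Sigma\in E\}\big].
\]

By the Berry--Esseen theorem (Feller, 1971, Section XVI.5), the distribution function of $\Sigma/(v\sqrt n)$ under $T^n$ is uniformly within $O(n^{-1/2})$ of the standard normal one. Hence $\Sigma$ falls in any unit interval with probability $O(n^{-1/2})$, uniformly over intervals. Also, it falls in any fixed, sufficiently long interval with probability at least $n^{-1/2}$ for large $n$. Summing a geometric series for the upper bound, and using one long interval for the lower bound, we obtain
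\[
\mathbb P(\Sigma\le c\mid H)=e^{-\ell_n+O(1)}\qquad\text{for each fixed }c\in\mathbb R .
\]

Choose $c>|\rho|+|\xi(s)|$ for all inconclusive $s$. Then
\[
\varepsilon\,\mathbb P(\Sigma\le-c\mid H)\le\alpha_n\le\mathbb P(\Sigma\le c\mid H).
\]
The estimate for $\beta_n$ is the mirror image. The remaining claims follow from these estimates and \eqref{eq:tent}.
\end{proof}

\begin{lemma}\label{lem:tree}
Suppose that $O$ is regular, and let $\eta>0$. For arbitrarily large $N$, there is a network of $N$ agents, all ancestors of the last one, whose loss satisfies $e^{-\eta N}\le\Lambda<1/2$.
\end{lemma}

\begin{proof}
For regular $X$, Lemma~\ref{lem:star} gives $C(X^{[n]})/|X^{[n]}|\to C(X)/(2|X|)$. Starting from $O$ and iterating finitely often, we obtain a regular tree $X$ with $C(X)/|X|<\eta$. The last agent of $X^{[n]}$ has loss $e^{-nC(X)+o(n)}$, and $N=n|X|+1$. Take $n$ large.
\end{proof}

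For the next two lemmas, $\rho$ is generic. A module is \emph{doubly regular} if it is regular under both $\pi$ and $\pi'$. Its \emph{ratio} is then $C(X)/C'(X)$.

\begin{lemma}\label{lem:panel}
If some doubly regular module has ratio different from $1$, then there are doubly regular modules with arbitrarily small ratio.
\end{lemma}

\begin{proof}
Let $X$ have ratio $\theta=C/C'\ne1$, and let $k\in\{2,3\}$. We construct doubly regular modules with ratio arbitrarily close to $k\theta/(k+1)$. This number differs from $1$ for at least one choice of $k$. We thus obtain a ratio that differs from $1$ and is at most $4\theta/5$, and iteration proves the lemma.

\medskip
\emph{Step 1: the panel.} Let $m\to\infty$, and let $n$ be the least positive integer with $\ell'_n\ge k\ell'_m$. The increments of $\ell'_n$ are bounded, so $\ell'_n-k\ell'_m=O(1)$. Hence $n/m\to k$ and $(n-km)C'=\frac{k-1}2\log m+O(1)$. It follows that
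\begin{equation}\label{eq:gap}
\ell_n-k\ell_m=(\theta-1)\,\frac{k-1}2\log m+O(1).
\end{equation}

The \emph{panel} consists of the output agents of one copy of $X^{[n]}$, the \emph{senior}, and of $k$ copies of $X^{[m]}$, the \emph{juniors}. If exactly $j$ juniors agree with the senior, the panel's LLR in favor of her action is
\[
(\ell_n-k\ell_m)+2j\ell_m+O(1)
\]
under $\pi$, and likewise with primes under $\pi'$. Call the two profiles with $j=0$ \emph{deadlocks}. Under $\pi'$ their LLRs stay bounded. Under $\pi$, by \eqref{eq:gap}, one tends to $+\infty$ and the other to $-\infty$. At every other profile the LLR diverges in the direction of the senior's action under both structures.

\medskip
\emph{Step 2: the jury.} Fix $\tau>0$. Add $K=\lceil\tau m\rceil$ \emph{jurors}. Each observes the panel and her own \emph{adviser}, the output agent of a separate copy of $X^{[h]}$. By Lemma~\ref{lem:star}, we can fix $h$, independently of $m$, so large that the following hold.
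\begin{itemize}
\item An adviser's actions have finite LLRs under both structures.
\item Under $\pi'$, a juror with an inconclusive signal follows her adviser at a deadlock.
\item Under $\pi'$, an adviser's larger error $\gamma$ satisfies $(2\sqrt\gamma)^\tau\le e^{-(k+1)C'}$.
\end{itemize}
Finally, a \emph{judge} observes the panel and the jurors. She is the only output agent of the new module $Y$. Let $\alpha,\beta$ and $\alpha',\beta'$ be her errors.

\medskip
\emph{Step 3: upper bounds.} Under $\pi$ the judge could copy the senior, so her loss is at most $e^{-kCm+o(m)}$.

Under $\pi'$ she could follow the majority of the jury at a deadlock and the senior otherwise. Away from a deadlock, this rule errs only if the senior and at least one junior are both wrong. In each state this has probability $e^{-(k+1)C'm+o(m)}$. At a deadlock, it errs only if at least half the advisers are wrong. This has probability at most $2^K\gamma^{K/2}\le e^{-(k+1)C'm}$.

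Each error is at most a constant multiple of the loss. Therefore
\[
\alpha,\beta\le e^{-kCm+o(m)},\qquad\alpha',\beta'\le e^{-(k+1)C'm+o(m)} .
\]

\medskip
\emph{Step 4: lower bounds.} Let $p=\min\{\varepsilon,\delta,\varepsilon',\delta'\}>0$. Under either structure, take a panel profile $o$ whose LLR tends to $-\infty$. For large $m$, a juror who sees $o$ takes $a_0$ unless her own signal is conclusive about $H$. Given $o$, a jury unanimous for $a_0$ has probability one in $L$, so it does not raise the judge's LLR. Thus, in state $H$, the judge errs whenever $o$ occurs and she and all jurors have inconclusive signals. Her error in $H$ is at least $\mathbb P(o\mid H)\,p^{K+1}$.

Under $\pi$, let $o$ be the deadlock whose LLR tends to $-\infty$. Its probability in $H$ is $\alpha_n(1-\alpha_m)^k$ or $(1-\alpha_n)\alpha_m^k$, and both equal $e^{-kCm+o(m)}$. Under $\pi'$, let $o$ be a profile in which the senior and exactly one junior take $a_0$. Its probability in $H$ is $e^{-(k+1)C'm+o(m)}$. With the mirror argument,
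\[
\alpha,\beta\ge p^{\tau m}e^{-kCm+o(m)},\qquad\alpha',\beta'\ge p^{\tau m}e^{-(k+1)C'm+o(m)} .
\]

So $Y$ is doubly regular for large $m$. By \eqref{eq:tent}, the numbers $2C(Y)/m$ and $2C'(Y)/m$ are within $\tau\log(1/p)+o(1)$ of $kC$ and $(k+1)C'$, respectively. Choose $\tau$ small and then $m$ large.
\end{proof}

\begin{lemma}\label{lem:separate}
Suppose that $\pi\succsim_B\pi'$ and $\mu\ne\mu'$. Suppose also that $\mathcal J=I(\pi)\cap J(\pi')$ is nonempty and that every generic point of $\mathcal J$ lies in $I(\pi')$. Then, for some generic $\rho\in\mathcal J$, some doubly regular module has ratio different from $1$.
\end{lemma}

\begin{proof}
Assume instead that all such ratios equal $1$. In Steps 1--3, fix any generic $\rho\in\mathcal J$. Then $O$ is doubly regular, and its sequences $\ell_n$ and $\ell'_n$ coincide. For a single output agent with errors $\alpha,\beta$, write
\[
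z_0=\log\frac\alpha{1-\beta},\quad z_1=\log\frac{1-\alpha}\beta,\quad
w_0=\sqrt{\alpha(1-\beta)},\quad w_1=\sqrt{(1-\alpha)\beta}.
\]

\medskip
\emph{Step 1: $\psi_Y(\frac12)=\psi'_Y(\frac12)$ for every module $Y$.} For $\lambda\ge0$, put
\[
f_\lambda(t)=\psi_Y(t)+\lambda\min\{t,1-t\},\qquad g_Y(\lambda)=\max_{t\in[0,1]}f_\lambda(t).
\]
For $\lambda>0$, let $Y_n$ be the disjoint union of $O^{[n]}$ and $j_n=\lfloor\ell_n/\lambda\rfloor$ copies of $Y$. By Lemma~\ref{lem:star}, $\psi_{Y_n}$ is strictly concave for large $n$, and $\psi_{Y_n}/j_n\to f_\lambda$ uniformly. The same holds with primes.

Suppose that $f_\lambda(\frac12)>\max\{f_\lambda(0),f_\lambda(1)\}$ under both structures. Then $Y_n$ is eventually doubly regular, and its ratio is $1$. Passing to the limit gives $g_Y(\lambda)=g'_Y(\lambda)$. For large $\lambda$ the supposition holds and $g_Y(\lambda)=\psi_Y(\frac12)+\lambda/2$ under both structures. This proves the claim.

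For $Y=O$ the supposition holds for every $\lambda>0$, since $f_\lambda$ vanishes at the endpoints. So $g_O=g'_O$ on $[0,\infty)$.

\medskip
\emph{Step 2: the errors of $O$ satisfy $(\alpha',\beta')=(\alpha,\beta)$ or $(\alpha',\beta')=(\beta,\alpha)$.} Exchanging the two errors replaces $\psi_O(t)$ by $\psi_O(1-t)$ and leaves $g_O$ unchanged. After such exchanges, we may assume that the maximizers $t_0$ of $\psi_O$ and $t'_0$ of $\psi'_O$ are at most $\frac12$. Then
\[
g_O(\lambda)=\max_{t\in[t_0,1/2]}\{\psi_O(t)+\lambda t\}.
\]
The right derivative of $g_O$ at $0$ is $t_0$, so $t_0=t'_0$. By concavity, $\psi_O(t)=\min_{\lambda\ge0}\{g_O(\lambda)-\lambda t\}$ on $[t_0,\frac12]$. Hence $\psi_O=\psi'_O$ there.

Now $e^{-\psi_O(t)}=(1-\beta)e^{tz_0}+\beta e^{tz_1}$ with $z_0<0<z_1$. If $t_0<\frac12$, linear independence of exponentials shows that the two pairs of errors coincide.

If $t_0=\frac12$, the first-order condition reads $w_0|z_0|=w_1z_1$. We also have $2w_a\sinh(|z_a|/2)=1-\alpha-\beta$ for $a=0,1$. Since $z/\sinh(z/2)$ is strictly decreasing for $z>0$, we get $|z_0|=z_1$. Thus $w_0=w_1$, which means $\alpha=\beta<\frac12$. Likewise $\alpha'=\beta'<\frac12$. Finally, $e^{-\psi_O(1/2)}=2\sqrt{\alpha(1-\alpha)}$ gives $\alpha=\alpha'$.

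\medskip
\emph{Step 3: $\varepsilon=\varepsilon'$ and $\delta=\delta'$.} For a real $c$ that is not the LLR of a signal, let
\[
b(c)=\sqrt{\pi(\xi<c\mid H)\,\pi(\xi<c\mid L)}+\sqrt{\pi(\xi>c\mid H)\,\pi(\xi>c\mid L)} .
\]
By the Cauchy--Schwarz inequality, $b(c)=1$ if and only if the event $\{\xi>c\}$ has the same probability in both states. This happens if and only if $c\notin J(\pi)$. Moreover, $b(c)=\sqrt\varepsilon$ for large $c$, and $b(c)=\sqrt\delta$ for large $-c$.

Let $Z$ be $O$, or $O^{[n]}$ with $n$ large. Add $K$ agents who observe only the output agent of $Z$, and treat them and her as outputs. The resulting module has
\[
e^{-\psi(1/2)}=w_0\,b(\rho-z_0)^K+w_1\,b(\rho-z_1)^K ,
\]
where $w_a$ and $z_a$ refer to $Z$. By genericity, $\rho-z_a$ is not the LLR of a signal. The right side is the $K$th moment of the measure $\nu_Z$ that puts mass $w_a$ at $b(\rho-z_a)$ for $a=0,1$. Finitely supported measures are determined by their moments, so Step 1 yields
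\begin{equation}\label{eq:nu}
\nu_Z=\nu'_Z .
\end{equation}
For $Z=O^{[n]}$ with $n$ large, comparing supports gives $\{\varepsilon,\delta\}=\{\varepsilon',\delta'\}$. Hence $\varepsilon+\delta=\varepsilon'+\delta'$. Since $\varepsilon\le\varepsilon'$ and $\delta\le\delta'$, the claim follows.

\medskip
\emph{Step 4: varying the cutoff.} The loss of $O$ is
\[
R(\rho)=\sum_s\min\{\pi(s\mid H),e^\rho\pi(s\mid L)\},
\]
which is continuous and nondecreasing in $\rho$. Its right derivative with respect to $e^\rho$ is $\pi(\xi>\rho\mid L)$, so $R$ determines $\mu$. Hence $\Gamma=R'-R$ is nonnegative and not identically zero. For $\rho\ge\sup I(\pi)$, Step 3 gives $R=\varepsilon=\varepsilon'\ge R'$. For $\rho\le\inf I(\pi)$, it gives $R=e^\rho\delta=e^\rho\delta'\ge R'$. So $\Gamma$ vanishes outside $I(\pi)$.

Let $\zeta=\sup J(\pi')\in(0,\infty]$. Interchanging the states if necessary, take $\rho_0>0$ with $\Gamma(\rho_0)>0$. We may assume $\rho_0<\zeta$. Indeed, otherwise
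\[
R'(\zeta)=1\ge R'(\rho_0)>R(\rho_0)\ge R(\zeta),
\]
and we replace $\rho_0$ by a point just below $\zeta$.

Let $\rho_1$ be the supremum of those $\rho\le\zeta$ for which $\Gamma>0$ on $[\rho_0,\rho)$. Then $\rho_0<\rho_1<\infty$ and $[\rho_0,\rho_1)\subseteq\mathcal J$. At generic points of this interval the two losses differ. Step 2 therefore gives $(\alpha',\beta')=(\beta,\alpha)$, and
\[
\Gamma(\rho)=(e^\rho-1)(\alpha-\beta).
\]
In particular $\alpha>\beta$. Both factors are positive and nondecreasing in $\rho$, so $\Gamma(\rho_1)>0$ by continuity. This forces $\rho_1=\zeta$, and so $\zeta$ is finite.

\medskip
\emph{Step 5: a contradiction.} Take a generic $\rho$ just below $\zeta$. Under $\pi'$, the agent in $O$ takes $a_1$ exactly when her signal has LLR $\zeta$. Thus $z'_1=\zeta$ and $z'_0=-c$, where $c>0$ does not depend on $\rho$. For $\rho$ close enough to $\zeta$, we have $\rho-z'_1\in J(\pi')$ and $\rho-z'_0>\zeta$. Since the errors are exchanged, it follows that
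\[
\nu'_O(\{1\})=w'_0=w_1 .
\]
Under $\pi$ we have $z_1=-z'_0=c$, and optimality gives $z_1>\rho$. Hence
\[
0>\rho-z_1>-c=z'_0\ge\inf J(\pi')\ge\inf J(\pi).
\]
So $\rho-z_1\in J(\pi)$, and $\nu_O(\{1\})$ is $0$ or $w_0$. But $\alpha>\beta$ gives $0<w_1<w_0$. This contradicts \eqref{eq:nu}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor:who}, and Theorem \ref{thm:strong}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Sufficiency.} If $\mu=\mu'$, each agent under $\pi$ can generate a signal from $\pi'$ that induces the same private belief as her own. Every equilibrium under $\pi'$ can then be reproduced under $\pi$. If $\pi'$ is no information, Lemma~\ref{lem:bound} bounds all payoffs under $\pi'$ by that of the best constant action. These two observations hold for any $\pi$.

In the remaining case, $0\in J(\pi')$ and the nonempty interval $I(\pi)$ lies on one side of $J(\pi')$. Lemma~\ref{lem:onesided} with $z^*=\inf I(\pi)$, or its mirror image, applies.

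\medskip
\emph{Necessity.} Suppose that $\mu\ne\mu'$ and $\mathcal J=I(\pi)\cap J(\pi')\ne\emptyset$. If $\pi\succsim_B\pi'$ fails, agent 1 strictly prefers $\pi'$ in some decision problem, by Blackwell's theorem. So assume $\pi\succsim_B\pi'$. It suffices to prove the last assertion of the theorem, since it gives $\Lambda'<\Lambda$ with unique equilibrium outcomes.

Suppose first that some generic $\rho\in\mathcal J$ lies outside $I(\pi')$. All finite LLRs of $\pi'$ are then on one side of $\rho$. If they are below $\rho$, then $\rho\in J(\pi')$ implies $\varepsilon'<1$. By Lemma~\ref{lem:relay}, an agent with $N$ ancestors has loss $\Lambda'=(\varepsilon')^N$. If they are above $\rho$, her loss is $e^\rho(\delta')^N$ with $\delta'<1$. Under $\pi$, the module $O$ is regular. Lemma~\ref{lem:tree}, with $\eta$ small and $N$ large, gives $0<\Lambda<\frac12$ and
\[
\Lambda'\le e^{-M\eta N}\le\Lambda^M .
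\]

Otherwise, Lemma~\ref{lem:separate} provides a generic $\rho$ and a doubly regular module with ratio different from $1$. For this $\rho$, Lemma~\ref{lem:panel} provides a doubly regular $X$ with $C'(X)>MC(X)$. By Lemma~\ref{lem:star}, the last agent of $X^{[n]}$ has
\[
\Lambda=e^{-nC(X)+o(n)},\qquad\Lambda'=e^{-nC'(X)+o(n)} .
\]
Take $n$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:who}]
If $\pi$ is informative and $\supp\mu\subseteq\{0,\mu_0,1\}$, Proposition~\ref{prop:one}(a) applies to any informative strict garbling. If $\pi$ has interior beliefs and they all lie strictly on one side of $\mu_0$, Lemma~\ref{lem:onesided} or its mirror image applies to a sufficiently weak symmetric binary signal.

In every other case, $I(\pi)$ is nonempty and its closure contains $0$. It then meets $J(\pi')$ for every informative $\pi'$, so Theorem~\ref{thm:main} leaves only trivial comparisons.

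A symmetric structure cannot have interior beliefs lying strictly on one side of $\mu_0$ only. The last claim therefore follows from the preceding paragraph, Proposition~\ref{prop:one}(a), and the necessity of Blackwell dominance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Sufficiency is immediate. Suppose that $\pi$ is not full information and $\pi'$ is informative. Corollary~1 of Sato and Shimizu (2025) states that, for informative $\pi'$ and complete $G$, the relation $\pi\succsim_S^G\pi'$ requires $\pi$ to have a conclusive signal about each state. So we may assume that it has both.

Take an inconclusive signal $s$, and consider $\mathcal D_\rho$ with $\rho=\xi(s)$, with ties broken by a fair coin. The coin makes both errors of $O$ positive. The conclusive signals put the LLRs of her two actions strictly on opposite sides of $\rho$. Hence $O$ is regular under $\pi$.

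Let $B=\sum_{s'}\sqrt{\pi'(s'\mid H)\pi'(s'\mid L)}<1$. By Lemma~\ref{lem:tree}, there is a network of $N$ agents, all ancestors of the last one, whose loss under $\pi$ exceeds $e^{\rho/2}B^N$.

Now attach to each action a payoff-irrelevant label, which can be any list of at most $N$ signals of $\pi'$. Under $\pi$, the previous behavior with a constant label remains an equilibrium. Under $\pi'$, let each agent report her ancestors' signals and act optimally given them. This is an equilibrium by Lemma~\ref{lem:bound}. Since $\min\{x,y\}\le\sqrt{xy}$, the last agent's loss in it is
\[
\sum_{\mathbf s\in(S')^N}\min\big\{\pi'^{\otimes N}(\mathbf s\mid H),\ e^\rho\pi'^{\otimes N}(\mathbf s\mid L)\big\}\le e^{\rho/2}B^N .
\]
She is strictly better off under $\pi'$.
\end{proof}

\end{document}
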